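\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Asymptotically Sharp Reconstruction Bounds on Bounded Data\\ for Autoencoders Using the Same Forward Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider autoencoders in which one orientation-preserving map both encodes and decodes, with a reset of the observed coordinates in between. Suppose that the map scales distances by factors in $[m,M]$ and that the input and hidden dimensions equal an odd $d\ge3$. Medina and Lam showed that, for $C^1$ maps, the optimal derivative error over all of $\R^d$ is $[1-M(M-m)/2]_+$. We extend their theorem to bounded inputs, to the reconstruction error itself, and to nonsmooth maps. If the code of the origin has norm at most $\rho$, the optimal error on the unit ball is $[1-M^2\sin\min\{\tau,\pi/2\}]_+$, where $\tau\sim(1-m/M)\log\rho$ as $m\uparrow M$ and $\rho\to\infty$. This holds uniformly in the dimension and at every prescribed depth. With $(m,M)=(e^{-\eta},e^\eta)$, the least offset permitting exact reconstruction of the ball is therefore $\exp((\pi/4+o(1))/\eta)$. For all $m<M$, we also prove the global bound without differentiability, losing only a factor below $\sqrt2$ in the term $M(M-m)/2$. This factor is $1+O((1-m/M)^2)$.
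\end{abstract}

\section{Introduction}

A dynamical system autoencoder \cite{he2024} has a single learned map $G$, which acts on observed and hidden coordinates together. An input $x$ is padded with zeros and passed through $G$. Only the hidden part $h(x)$ of the result is kept. This code is padded with zeros in turn, and a second pass through $G$ produces the reconstruction $f(x)$.

Medina and Lam \cite{ml} found a parity obstruction in this architecture. Let both dimensions equal an odd $d\ge3$, and let $G$ range over orientation-preserving $C^1$ diffeomorphisms with Jacobian singular values in $[m,M]$. Their main theorem states that
\begin{equation}\label{ml}
 \inf_G\ \sup_{x\in\R^d}\|Df(x)-I\|=\delta_0,
 \qquad \delta_0=\left[1-\frac{M(M-m)}2\right]_+,
\end{equation}
where $[t]_+=\max\{t,0\}$. It concerns derivatives of smooth maps on unbounded inputs. They also showed that a nearly isometric map of depth one can reconstruct a ball exactly, using an exponentially large offset $h(0)$. Their lower bound for bounded data needs Lipschitz estimates on the Jacobians. This leaves a natural question: how much error do the distance bounds alone force on a bounded set, and how large an offset removes it?

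The question is related to John's problem of how far a map of small strain can rotate \cite{john}. In the plane, Gutlyanski\u{\i} and Martio \cite{gm} proved that the logarithmic spiral is extremal; see also \cite{aips}. Damelin and Fefferman \cite{df} used slow twists to extend near-isometries, and a degree argument to obstruct such extensions. John's approximation of a near-isometry of a ball by a rigid motion necessarily deteriorates with the dimension \cite{matouskova,kalton}, so we do not use it. Topological restrictions on autoencoders with separate encoders and decoders are studied in \cite{ks}.

The mechanism behind our answer is that $G$ must rotate between the region where it encodes and the region where it decodes. Lemma~\ref{rate} bounds the rotation per unit of logarithmic scale, with the optimal leading constant in every dimension. Lemma~\ref{transfer} shows how much rotation a given accuracy requires. Put $\eps=1-m/M$ and suppose $\|h(0)\|\le\rho$. Theorem~\ref{main} shows that the least error on the unit ball is
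\[
 \left[1-M^2\sin\min\{\tau,\pi/2\}\right]_+,\qquad
 \tau=\eps\bigl(1+O(\eps^{1/3})\bigr)\log(1+\rho)+O\bigl(\eps(1+|\log M|)\bigr),
\]
with absolute constants. The lower bound holds for $\|f(x)-x\|$ and for all bi-Lipschitz maps, including piecewise linear networks. The matching maps are smooth and have roots of every order. For $\rho\le(M-m)/2$, the least derivative error on the ball is exactly $\delta_0$, which recovers \eqref{ml} by rescaling.

Proposition~\ref{data} deduces a mean-square bound for arbitrary data in the ball, with no assumption on derivatives. Finally, Theorem~\ref{rough} returns to the global problem and proves a nonsmooth version of \eqref{ml} at every level of distortion.

\section{The rate of rotation}

Write states as $(x,y)\in\R^d\times\R^d$, with projections $Q(x,y)=x$ and $H(x,y)=y$. Following \cite{ml}, associate with a map $G$ of $\R^{2d}$ the maps
\[
 h(x)=HG(x,0),\qquad g(y)=QG(0,y),\qquad f=g\circ h.
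\]
Vector norms are Euclidean, and matrix norms are operator norms. Fix $0<m<M$ and put $\eps=1-m/M$. Let $\mathcal B$ be the class of orientation-preserving homeomorphisms of $\R^{2d}$ with
\[
 m\|u-v\|\le\|G(u)-G(v)\|\le M\|u-v\|\qquad\text{for all }u,v.
\]
Its $C^1$ members form exactly the class in \eqref{ml}. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants and bounds. ``Small $\eps$'' means $\eps\le\eps_0$ for an absolute $\eps_0>0$.

In this section, $n\ge2$ and $\Gamma$ is a bijection of $\R^n$ satisfying
\begin{equation}\label{near}
 (1-\eps)\|u-v\|\le\|\Gamma(u)-\Gamma(v)\|\le\|u-v\|.
\end{equation}
An example is $G/M$ for $G\in\mathcal B$. For $p\in\R^n$ and $r>0$, the map
\[
 \Gamma_{p,r}(u)=\frac{\Gamma(p+ru)-\Gamma(p)}r
\]
satisfies \eqref{near} and fixes zero. We begin with a standard polarization estimate.

\begin{lemma}\label{polar}
Let $\eps\le1/2$. Then
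\begin{equation}\label{inner}
 |\langle\Gamma_{p,r}(u),\Gamma_{p,r}(v)\rangle-\langle u,v\rangle|
 \le\eps(\|u\|+\|v\|)^2.
\end{equation}
For each $\xi$ there is a vector $w$ with $\|w\|\le2\|\xi\|$ and
\begin{equation}\label{scalar}
 |\langle\Gamma_{p,r}(u),\xi\rangle-\langle u,w\rangle|\le9\eps\|\xi\|
 \qquad\text{whenever }\|u\|\le1.
\end{equation}
If $\|u_i-p\|\le r$, $\sum t_i=0$, and $\sum t_iu_i=0$, then
\begin{equation}\label{relation}
 \Bigl\|\sum t_i\Gamma(u_i)\Bigr\|\le9\eps r\sum|t_i|.
\end{equation}
\end{lemma}
\begin{proof}
The map decreases each squared distance by at most $2\eps$ times its value. Applying this to $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ gives \eqref{inner}. For \eqref{scalar}, we may assume $\|\xi\|=1$ and take $w=\Gamma_{p,r}^{-1}(\xi)$. For \eqref{relation}, pair the sum with a unit vector and use \eqref{scalar}; the affine terms cancel.
\end{proof}

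Let $\|u\|,\|v\|,|\alpha|,|\beta|\le1$. Two consequences of \eqref{relation} are
\begin{align}
 \Gamma_{p,r}(\alpha u+\beta v)&=\alpha\Gamma_{p,r}(u)+\beta\Gamma_{p,r}(v)+O(\eps),\label{lin}\\
 \Gamma_{q,s}(u)&=\Gamma_{p,r}(u)+O\bigl(\eps(1+\log(r/s))\bigr)
 \qquad\text{if }\|p-q\|\le r,\ s\le r.\label{shift}
\end{align}
For \eqref{shift}, first move the center from $p$ to $q$, and then reduce the radius by factors of at most two. Each step is a relation among four points and costs $O(\eps)$.

The next lemma finds the sharp coefficient of the logarithm when the change is measured by an angle. It is an asymptotic counterpart, in all dimensions, of the planar estimate in \cite{gm}.

\begin{lemma}\label{rate}
For small $\eps$, every unit vector $u$, and $0<s\le r$,
\[
 \angle\bigl(\Gamma_{p,r}(u),\Gamma_{p,s}(u)\bigr)
 \le\eps(1+C\eps^{1/3})\log(r/s)+C\eps.
\]
\end{lemma}
\begin{proof}
Put $L=\log(r/s)$ and $\Lambda=\eps^{-1/3}$. It is enough to bound the angle by $\eps L+O(\eps)$ when $L\le\Lambda$, because a general range of scales splits into at most $1+L/\Lambda$ such ranges. Replacing $\Gamma$ by $\Gamma_{p,r}$, assume $p=\Gamma(0)=0$, $r=1$, and $s=e^{-L}$.

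We first reduce to a planar map. Choose orthonormal $\xi_1,\xi_2$ with $\xi_1=\Gamma(u)/\|\Gamma(u)\|$ and with $\Gamma(su)$ in their span. The vector $\Gamma^{-1}(\xi_2)$ has norm $1+O(\eps)$, and by \eqref{inner} its inner product with $u$ is $O(\eps)$. Hence it lies within $O(\eps)$ of a unit vector $v\perp u$. For $z=\alpha+i\beta\in\mathbb C$, define
\[
 \iota z=\alpha u+\beta v,\qquad \jmath z=\alpha\xi_1+\beta\xi_2,\qquad
 \phi(z)=\langle\Gamma(\iota z),\xi_1\rangle+i\langle\Gamma(\iota z),\xi_2\rangle.
\]
By \eqref{lin}, $\Gamma(\iota\zeta)=\jmath\zeta+O(\eps)$ for $|\zeta|=1$.

Suppose $|z'|\le1$ and $e^{-2\Lambda}\le|z-z'|\le1$. Put
\[
 \zeta=\frac{z-z'}{|z-z'|},\qquad
 V=\frac{\Gamma(\iota z)-\Gamma(\iota z')}{|z-z'|}.
\]
Then $1-\eps\le\|V\|\le1$, and \eqref{shift} gives $V=\jmath\zeta+O(\eps\Lambda)$. Since $\eps^2\Lambda^2=\eps/\Lambda$,
\begin{equation}\label{chord}
 \re\frac{\phi(z)-\phi(z')}{z-z'}
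 =\langle V,\jmath\zeta\rangle
 =\frac{\|V\|^2+1-\|V-\jmath\zeta\|^2}2\in[1-\eps',1],
\end{equation}
where $\eps'=\eps(1+C/\Lambda)$.

Now average over rotations. Define
\[
 k(t)=\frac1{2\pi}\int_0^{2\pi}\frac{\phi(te^{i\theta})}{te^{i\theta}}\,d\theta.
\]
Averaging \eqref{chord} over the pairs $(e^{i\theta}z,e^{i\theta}z')$ shows that the real part of $(zk(|z|)-z'k(|z'|))/(z-z')$ lies in $[1-\eps',1]$. Let $\sigma=1/\Lambda$, $q=|1+\sigma+i\sigma|$, and $s\le t\le1$. The two pairs $z'=t$, $z=t(1+\sigma\pm i\sigma)$ are admissible, and their quotients are
\[
 k(qt)+\frac{1\mp i}{2\sigma}\bigl(k(qt)-k(t)\bigr).
\]
Subtracting the two real parts gives $|\im(k(qt)-k(t))|\le\sigma\eps'$.

Starting from $t=s$, take $N=\lfloor L/\log q\rfloor$ such steps. They end in $[1/2,1]$, where $k=1+O(\eps)$ by \eqref{shift}. Since $q\ge1+\sigma$, we have $N\sigma\le(1+\sigma)L$. Together with $\sigma L\le1$, this yields
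\begin{equation}\label{imk}
 |\im k(s)|\le\eps L+O(\eps).
\end{equation}

It remains to compare $\im k(s)$ with the angle. Put $a=\Gamma(su)/s$ and $b=\Gamma(sv)/s$, with components $a_j=\langle a,\xi_j\rangle$ and $b_j=\langle b,\xi_j\rangle$. By \eqref{lin},
\[
 \im k(s)=\tfrac12(a_2-b_1)+O(\eps).
\]
By \eqref{shift}, both $a-\xi_1$ and $b-\xi_2$ are $O(\eps\Lambda)$. Thus \eqref{inner} gives
\[
 a_2+b_1=\langle a,b\rangle-\langle a-\xi_1,b-\xi_2\rangle=O(\eps).
\]
Consequently $|a_2|\le\eps L+O(\eps)$ by \eqref{imk}. The angle is at most $|a_2|/a_1$, where $a_1=1+O(\eps\Lambda)$. This is at most $\eps L+O(\eps)$ because $\eps\Lambda^2\le1$.
\end{proof}

\section{The optimal error on a ball}

For $\rho\ge0$, consider the least value error and the least derivative error,
\[
\begin{aligned}
 \Err_0(\rho)&=\inf\Bigl\{\,\sup_{\|x\|\le1}\|f(x)-x\|\ :\ G\in\mathcal B,\ \|h(0)\|\le\rho\Bigr\},\\
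 \Err_1(\rho)&=\inf\Bigl\{\,\sup_{\|x\|\le1}\|Df(x)-I\|\ :\ G\in\mathcal B\cap C^1,\ \|h(0)\|\le\rho\Bigr\}.
\end{aligned}
\]
Replacing $G(u)$ by $G(au)/a$ reduces a ball of radius $a$ to the unit ball, with offset $\|h(0)\|/a$. Subtracting the constant $(f(0),0)$ from $G$ preserves $h$ and replaces $f$ by $f-f(0)$. Hence $\Err_0\le\Err_1$. Set
\[
 S(t)=\sin\min\{[t]_+,\pi/2\}.
\]

If a continuous map $T$ from the unit sphere of $\R^n$ to $\R^n$ has no zero, $\deg T$ denotes the degree of $T/\|T\|$. Degree is invariant under homotopies without zeros, and it is multiplicative under compositions and products. The exchange $(x,y)\mapsto(y,x)$ has degree $(-1)^d$.

\begin{lemma}\label{transfer}
Let $d\ge3$ be odd and $\eps$ small. Let $\Gamma_1,\Gamma_2$ be orientation-preserving bijections of $\R^{2d}$ that fix zero and satisfy \eqref{near}. Put $h_j(x)=H\Gamma_j(x,0)$ and $g_j(y)=Q\Gamma_j(0,y)$. If $\angle(\Gamma_1(u),\Gamma_2(u))\le2\tau$ for all unit $u$, then
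\[
 \min_{\|x\|=1}\langle g_2(h_1(x)),x\rangle\le S(\tau)+C\eps.
\]
\end{lemma}
\begin{proof}
Call the minimum $\beta$. Since $\beta\le1$, we may assume $\tau<\pi/2$. Suppose that $\beta>\sin\tau+C_0\eps$, with $C_0$ a sufficiently large absolute constant.

For unit $x$ we have $\beta\le\|h_1(x)\|\le1$. Put $\hat h=h_1/\|h_1\|$. By \eqref{lin}, $g_2(h_1(x))=\|h_1(x)\|\,g_2(\hat h(x))+O(\eps)$, so
\[
 \langle g_2(\hat h(x)),x\rangle\ge\beta-O(\eps)>0.
\]
In particular, $\hat h(x)\ne\hat h(-x)$. By the Borsuk--Ulam theorem, $\hat h$ maps the sphere onto itself. The same inequality makes $g_2\circ\hat h$ homotopic to the identity without zeros. Therefore
\begin{equation}\label{degrees}
 \|g_2(y)\|\ge\beta-O(\eps)\quad\text{for all unit }y,\qquad
 \deg g_2\cdot\deg h_1=1.
\end{equation}

Next we pass from $h_1$ to $h_2$. Fix a unit $x$ and put $U=\Gamma_2(x,0)$. Since $\deg g_2\ne0$, there is a unit $y$ such that $QU$ is a nonnegative multiple of $g_2(y)$. Put $W=\Gamma_2(0,y)$, and define $\alpha,\alpha'\in[0,\pi/2]$ by $\|HU\|=\|U\|\sin\alpha$ and $\|QW\|=\|W\|\sin\alpha'$. By \eqref{inner},
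\[
 4\eps\ge\langle U,W\rangle\ge\|QU\|\|QW\|-\|HU\|\|HW\|
 =\|U\|\|W\|\sin(\alpha'-\alpha).
\]
Thus $\alpha\ge\alpha'-O(\eps)$, and $\|h_2(x)\|\ge\beta-O(\eps)>\sin\tau$.

Both $\Gamma_1(x,0)$ and $\Gamma_2(x,0)$ now make angles greater than $\tau$ with $\R^d\times\{0\}$. Every point of the segment joining them is nonzero and lies within angle $\tau$ of one endpoint. The segment therefore misses $\R^d\times\{0\}$. Applying $H$ gives a homotopy without zeros, so $\deg h_2=\deg h_1$.

Finally, extend $x\mapsto\Gamma_2(x,0)$ and $y\mapsto\Gamma_2(0,y)$ from the unit sphere to positively homogeneous maps $U(x)$ and $W(y)$. When $\|x\|^2+\|y\|^2=1$, \eqref{lin}, \eqref{inner}, and \eqref{near} give
\[
 U+W=\Gamma_2(x,y)+O(\eps),\qquad
 \langle U,W\rangle=O(\eps),\qquad
 \|U\|^2+\|W\|^2\ge\tfrac12.
\]
On this sphere, consider the homotopy
\[
 (x,y)\longmapsto\bigl(tQU+QW,\ HU+tHW\bigr),\qquad0\le t\le1.
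\]
Its degree at $t=1$ is $\deg\Gamma_2=1$. Its degree at $t=0$ is $(-1)^d\deg g_2\cdot\deg h_2=-1$. Hence it has a zero with $0<t<1$. At this zero, put $\omega^2=\|QW\|^2+\|HU\|^2$, so that $\omega\ge\beta-O(\eps)$. Since $QU=-QW/t$ and $HW=-HU/t$,
\[
 |\langle U,W\rangle|=\frac{\omega^2}t,\qquad
 \frac12\le\|U\|^2+\|W\|^2\le\frac{2\omega^2}{t^2}.
\]
Thus $\omega/2\le|\langle U,W\rangle|=O(\eps)$, which contradicts the choice of $C_0$.
\end{proof}

The matching construction combines the coordinate pattern of the extremal matrix in \cite[Theorem~2]{ml} with the slow twists of \cite[Sec.~3.2]{df}. Medina and Lam \cite[Theorem~4]{ml} use one twist, centered at the origin. We divide the rotation between two twists and place them so that roots exist.

\begin{proposition}\label{twists}
Let $d\ge3$ be odd, $\eps\le1/2$, and $0\le\tau\le\pi/2$. If
\begin{equation}\label{room}
 \rho\ge30\max\{M,M^{-1}\}\,e^{\tau/\eps},
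\end{equation}
then there is a smooth $G\in\mathcal B$ with $\|h(0)\|=\rho$ and
\[
 f(x)=(M^2\sin\tau)\,x\qquad\text{whenever }\|x\|\le1.
\]
For every $K\ge1$, this map equals $F^K$ for a smooth diffeomorphism $F$.
\end{proposition}
\begin{proof}
Put $s=\sin\tau$. Let $R$ act by $(x_1,x_2,y_1,y_2)\mapsto(y_1,x_1,y_2,x_2)$, and on each pair $(x_j,y_j)$ with $j\ge3$ by
\[
 \begin{pmatrix}\sqrt{1-s}&\sqrt s\\ \sqrt s&-\sqrt{1-s}\end{pmatrix}.
\]
All $d-1$ blocks are orthogonal with determinant $-1$, so $R\in\SO(2d)$. Let $A_\theta=e^{\theta J}$ send $(x_1,y_2)$ to $(x_1\cos\theta-y_2\sin\theta,\ x_1\sin\theta+y_2\cos\theta)$ and fix the other coordinates. Then
\begin{equation}\label{blocks}
\begin{aligned}
 HRA_\tau(x,0)&=\operatorname{diag}(s,1,\sqrt s,\dots,\sqrt s)\,x,\\
 QRA_{-\tau}(0,y)&=\operatorname{diag}(1,s,\sqrt s,\dots,\sqrt s)\,y.
\end{aligned}
\end{equation}

Put $\lambda=\sqrt{mM}$, $\gamma=(M-m)/\lambda$, $r_0=\max\{1,M\}$, and $r_1=4r_0e^{\tau/\eps}$. Since $\eps\le1/2$, we have $m<(4\lambda-M)/3<M$. So there is a smooth $\psi$ with $m\le\psi'\le M$ that equals $Mr$ for $r\le r_0$ and $\lambda r$ for $r\ge4r_0$. Since $\gamma>\eps$, there is a smooth $\theta$ with $|r\theta'(r)|\le\gamma$ that equals $\tau$ for $r\le4r_0$ and zero for $r\ge r_1$. Define
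\[
 T_\pm(u)=\frac{\psi(\|u\|)}{\lambda\|u\|}\,A_{\pm\theta(\|u\|)}u.
\]
These are orientation-preserving diffeomorphisms, linear near zero and equal to the identity for $\|u\|\ge r_1$.

Write $u=r\omega$ with $\|\omega\|=1$. For $r\le4r_0$, the singular values of $\lambda DT_\pm$ are $\psi'(r)$ and $\psi(r)/r$, which lie in $[m,M]$. For $r\ge4r_0$,
\[
 \lambda DT_\pm(u)=\lambda A_{\pm\theta(r)}\bigl(I\pm r\theta'(r)\,J\omega\,\omega^\top\bigr).
\]
The last factor is a shear of size at most $\gamma$, because $J\omega\perp\omega$ and $\|J\omega\|\le1$. The singular values thus lie between the numbers $\lambda(\sqrt{1+\gamma^2/4}\pm\gamma/2)$, which are $M$ and $m$.

With $e_j$ the coordinate vectors of $\R^d$, put
\[
 c=\frac\rho{\sqrt2}(e_2-e_1),\qquad p=(0,c),\qquad
 G_0(u)=\lambda Ru+\Bigl(\frac{\lambda\rho}{\sqrt2}e_1,\ c\Bigr).
\]
Then $HG_0(0)=c$ and $QG_0(p)=0$. Since $\lambda\ge M/\sqrt2$, \eqref{room} implies
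\begin{equation}\label{gap}
 \rho>\sqrt8\,(1+1/\lambda)\,r_1.
\end{equation}
In particular, the closed balls of radius $r_1$ about $0$ and $p$ are disjoint. Let $T$ equal $T_+$ on the first, $u\mapsto p+T_-(u-p)$ on the second, and the identity elsewhere. Then $G=G_0\circ T$ belongs to $\mathcal B$. For $\|x\|\le1$ and $\|y\|\le M$,
\[
 h(x)=c+M\,HRA_\tau(x,0),\qquad g(c+y)=M\,QRA_{-\tau}(0,y).
\]
By \eqref{blocks}, $f(x)=M^2sx$ on the unit ball.

For the roots, we conjugate $G$ to $G_0$ by a classical infinite-product device (see, for example, \cite{mather}). The linear form $\nu=(x_1+x_2+y_1+y_2)/2$ has norm one, and
\[
 \nu(p)=0,\qquad \nu(G_0(u))=\lambda\nu(u)+\lambda\rho/\sqrt8.
\]
Thus $T$ is supported in the slab $Z=\{|\nu|\le r_1\}$, and \eqref{gap} gives $G_0(Z)\subset\{\nu>r_1\}$. The parallel slabs $G_0^{-k}(Z)$, $k\in\mathbb Z$, are therefore disjoint. The $k$th has width $2r_1\lambda^{-k}$ and supports $T_k=G_0^{-k}TG_0^k$. Put
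\[
 \Psi=\prod_{k\ge0}T_k\quad\text{if }\lambda\le1,\qquad
 \Psi=\prod_{k<0}T_k^{-1}\quad\text{if }\lambda>1.
\]
The slabs used have width at least $2r_1$, so the product is locally finite and defines a smooth diffeomorphism. In both cases $G_0^{-1}\Psi G_0=\Psi T^{-1}$, that is, $G=\Psi^{-1}G_0\Psi$.

If $\lambda\ne1$, then $G_0$ has a fixed point and is conjugate by a translation to $\lambda R$. If $\lambda=1$, it is a rotation about some point composed with a translation along the fixed space of $R$. Dividing the rotation angles, the translation, and $\log\lambda$ by $K$ gives an affine $F_0$ with $F_0^K=G_0$. Take $F=\Psi^{-1}F_0\Psi$.
\end{proof}

We can now prove the main result. Part (a) localizes the argument of Medina and Lam and uses two of their results. By \cite[Lemma~1]{ml}, if $d$ is odd and a $2d\times2d$ matrix of positive determinant has off-diagonal blocks $B_1,B_2$ with $\det(B_1B_2)>0$, then its extreme singular values differ by at least $2\min_j\sigma_{\min}(B_j)$. By the proof of \cite[Theorem~2]{ml}, for odd $d\ge3$ some linear $G\in\mathcal B$ with a real logarithm has $f(x)=(1-\delta_0)x$.

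\begin{theorem}\label{main}
Let $d\ge3$ be odd, $0<m<M$, and $\rho\ge0$.
\begin{enumerate}
\item[(a)] If $\rho\le(M-m)/2$, then $\Err_1(\rho)=\delta_0$.
\item[(b)] Put $\ell=\log(1+\rho)$ and $\Delta=C(1+|\log M|+\eps^{1/3}\ell)$, where $C$ is a sufficiently large absolute constant. Then, for $j=0,1$,
\begin{equation}\label{law}
 \bigl[1-M^2S(\eps(\ell+\Delta))\bigr]_+\le\Err_j(\rho)
 \le\bigl[1-M^2S(\eps(\ell-\Delta))\bigr]_+.
\end{equation}
\end{enumerate}
For any prescribed $K\ge1$, both statements remain true when the infima are restricted to $K$-fold iterates of smooth diffeomorphisms.
\end{theorem}
\begin{proof}
(a) The linear map above gives the upper bound at every depth. For the lower bound, suppose that $\|h(0)\|\le(M-m)/2$ and that $f-\id$ is $\delta$-Lipschitz on the unit ball, with $\delta<\delta_0$. Put $c=(1-\delta)/M$, so that $c>(M-m)/2$.

Since $g$ is $M$-Lipschitz, $h$ scales distances in the ball by at least $c$. By invariance of domain, the image $\Omega$ of the open unit ball is open, and it contains the open ball of radius $c$ about $h(0)$. Hence $0\in\Omega$. On $\Omega$, the map $g=f\circ h^{-1}$ also scales distances by at least $c$. The maps $\id+t(f-\id)$, $0\le t\le1$, are injective on the ball, so $f$ preserves orientation there. Thus $Dg(0)$ and $Dh(0)$ have determinants of the same sign and singular values at least $c$. They are the off-diagonal blocks of $DG(0)$, so $M-m\ge2c$. This is a contradiction.

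(b) Let $G\in\mathcal B$ have $\|h(0)\|\le\rho$, and let $\delta=\sup_{\|x\|\le1}\|f(x)-x\|$. For unit $x$,
\begin{equation}\label{antipodal}
 2(1-\delta)\le\langle f(x)-f(-x),x\rangle\le2M^2.
\end{equation}
Also, $G=MI$ has $f=0$ and has roots of every order. Hence $[1-M^2]_+\le\Err_j\le1$ always. When $\eps>\eps_0$ and $C$ is large, \eqref{law} asserts only this. So assume that $\eps$ is small.

Put $\Gamma=G/M$, $p=(0,h(0))$, $\Gamma_1=\Gamma_{0,1}$, and $\Gamma_2=\Gamma_{p,M}$. In the notation of Lemma~\ref{transfer}, $h(x)=h(0)+Mh_1(x)$ and
\begin{equation}\label{factor}
 f(x)=f(0)+M^2g_2(h_1(x)).
\end{equation}
We compare both maps with those at radius $r=\max\{1,M\}(1+\rho)$. Apply Lemma~\ref{rate} to pass from $\Gamma_{0,1}$ to $\Gamma_{0,r}$, then \eqref{shift} to pass to $\Gamma_{p,r}$, and Lemma~\ref{rate} again to pass to $\Gamma_{p,M}$. Since $\log r+\log(r/M)=2\ell+|\log M|$, the hypothesis of Lemma~\ref{transfer} holds with
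\[
 \tau=\eps\ell+O\bigl(\eps(1+|\log M|+\eps^{1/3}\ell)\bigr).
\]
By \eqref{lin}, $g_2(h_1(-x))=-g_2(h_1(x))+O(\eps)$. Hence \eqref{antipodal}, \eqref{factor}, and Lemma~\ref{transfer} give
\[
 \frac{1-\delta}{M^2}\le\min\{1,S(\tau)+O(\eps)\}
 \le S\bigl(\tau+O(\eps+\sqrt\eps\,\tau)\bigr).
\]
For $\tau\le1$, the last step uses that the derivative of the sine is bounded below near $[0,1]$. For $\tau>1$, it uses that $\arcsin$ is H\"older continuous with exponent $1/2$. This proves the lower bound for $\Err_0$, and hence for $\Err_1$. Restricting the class can only increase the infima.

For the upper bound, we may assume $\ell>\Delta$. Choose the least $\tau\ge0$ with
\[
 M^2\sin\tau=\min\{1,M^2S(\eps(\ell-\Delta))\}.
\]
Then $\tau\le\pi/2$ and $\tau/\eps\le\ell-\Delta$. For $C\ge5$, we have $\rho\ge1$, and the right side of \eqref{room} is at most $30e^{-C}(1+\rho)\le\rho$. Proposition~\ref{twists} supplies a map with roots of every order for which both errors equal $1-M^2\sin\tau$.
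\end{proof}

Any fixed $G$ satisfies $\|h(0)\|/a\le(M-m)/2$ for large $a$, so part (a) implies \eqref{ml}. The bounds in part (b) are informative when $\eps$ is small, and they agree in the limit. If $M$ is fixed, $m\uparrow M$, and $\eps\log(1+\rho)\to\tau$, then
\[
 \Err_0(\rho),\ \Err_1(\rho)\longrightarrow[1-M^2S(\tau)]_+
\]
uniformly in $d$ and $K$. If moreover $\rho\to\infty$ and $\tau=0$, then $1-\Err_j(\rho)\sim M(M-m)\log\rho$. Thus $\log\rho$ takes the place of the coefficient $1/2$ in \eqref{ml}. As in \cite{ml}, the distance bounds are imposed on $G$ rather than on $F$.

Now take $(m,M)=(e^{-\eta},e^\eta)$, and let $\rho_*$ be the infimum of the offsets that permit exact reconstruction of the unit ball. Here $\eps=2\eta+O(\eta^2)$ and $\arcsin M^{-2}=\pi/2-O(\sqrt\eta)$. Theorem~\ref{main} and Proposition~\ref{twists} give
\begin{equation}\label{threshold}
 \log\rho_*=\frac\pi{4\eta}\bigl(1+O(\eta^{1/3})\bigr)\qquad\text{as }\eta\downarrow0.
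\end{equation}
The explicit example in \cite[Theorem~4]{ml} needs $\log\|h(0)\|>3\pi/(4\sinh\eta)$ and is given only for $K=1$. By \eqref{threshold}, exponential growth is unavoidable, and the optimal exponent is one third of theirs at every depth.

\section{A loss bound for arbitrary data}

A lower bound on a supremum need not say anything about a given sample. In this case it does, because each scalar component of $f$ is nearly affine.

\begin{proposition}\label{data}
Let $\eps\le1/2$, and let $G\in\mathcal B$ have $\|h(0)\|\le\rho$. Let $X$ be a random vector in the unit ball whose covariance $\Sigma$ has least eigenvalue $\lambda_{\min}(\Sigma)$. Then
\[
 \sqrt{\mathbb E\|f(X)-X\|^2}\ge\sqrt{\lambda_{\min}(\Sigma)}\,\Err_0(\rho)-54M(M-m).
\]
\end{proposition}
\begin{proof}
The map $f-f(0)$ is the reconstruction of a member of $\mathcal B$ with the same offset. So there are $x_0$ in the unit ball and a unit $\xi$ with $\langle f(x_0)-f(0)-x_0,\xi\rangle\ge\Err_0(\rho)$.

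Use the notation of \eqref{factor}. Applying \eqref{scalar} to $\Gamma_2$ and $(\xi,0)$ gives $w'\in\R^d$ with $\|w'\|\le2$ and $|\langle g_2(y),\xi\rangle-\langle y,w'\rangle|\le9\eps$ on the unit ball. Applying it to $\Gamma_1$ and $(0,w')$ gives $w''$ with $|\langle h_1(x),w'\rangle-\langle x,w''\rangle|\le18\eps$ there. With $w=M^2w''-\xi$,
\[
 |\langle f(x)-f(0)-x,\xi\rangle-\langle x,w\rangle|\le27M^2\eps
 \qquad\text{whenever }\|x\|\le1.
\]
Taking $x=x_0$ gives $\|w\|\ge\Err_0(\rho)-27M^2\eps$. The standard deviation of $\langle f(X)-X,\xi\rangle$ is at least $\sqrt{\lambda_{\min}(\Sigma)}\,\|w\|-27M^2\eps$, and it is at most the left side of the claim. Since $\lambda_{\min}(\Sigma)\le1$ and $M^2\eps=M(M-m)$, the claim follows.
\end{proof}

Unlike \cite[Proposition~3]{ml}, this bound needs no control of $Df$ or $Dg$. It is useful only when $M(M-m)$ is small. For odd $d\ge3$, combining it with \eqref{law} shows that exact reconstruction of any fixed $d+1$ affinely independent points already requires $\log\|h(0)\|\ge(\pi/4-o(1))/\eta$ when $(m,M)=(e^{-\eta},e^\eta)$.

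\section{The nonsmooth global case}

The proof of \eqref{ml} applies an eigenvector argument to $DG(0)$. A piecewise linear network without biases need not have a derivative at that point. We replace the eigenvector in \cite[Lemma~1]{ml} by four points, found by a degree argument, whose images form a parallelogram.

\begin{theorem}\label{rough}
Let $d$ be odd, $0<m<M$, and $G\in\mathcal B$. Suppose that, for some $\delta,b\ge0$,
\[
 \|f(x)-f(x')-(x-x')\|\le\delta\|x-x'\|+b\qquad\text{for all }x,x'\in\R^d.
\]
Then
\[
 \delta\ge1-\kappa\,\frac{M(M-m)}2,\qquad
 \kappa=\min\left\{\sqrt{\frac{2M^2}{M^2+m^2}},\ 1+C\eps^2\right\}.
\]
\end{theorem}
\begin{proof}
The map $G(tu)/t$ has reconstruction $f(tx)/t$. By the Arzel\`a--Ascoli theorem, these maps converge locally uniformly along some sequence $t\to\infty$. The limit fixes zero, satisfies the same distance bounds, and has degree one, so it lies in $\mathcal B$. We may therefore assume $G(0)=0$ and $b=0$. We may also assume $\delta<1$.

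Put $c=(1-\delta)/M$; we must show that $c\le\kappa(M-m)/2$. The map $f$ is a homeomorphism of degree one. The map $h$ scales distances by at least $c$, so its image is open and closed, and it is a homeomorphism. Then $g=f\circ h^{-1}$ is a homeomorphism that scales distances by at least $c$, and $\deg g\cdot\deg h=1$.

For $z=(x,y)$, define
\[
 \Phi(z)=G(x,0)-G(0,y),\qquad N(z)=(g(y),-h(x)).
\]
Then $m\|z\|\le\|\Phi(z)\|\le M\|z\|$. Since $G$ is injective, the homotopy $G(x,-ty)-G(0,(1-t)y)$ vanishes only at $z=0$. Hence $\deg\Phi=(-1)^d=-1$. The map $N$ is a homeomorphism of degree one that fixes zero. On the sphere $\|z_1\|^2+\|z_2\|^2=1$ in $\R^{4d}$, consider
\[
 \Theta_t(z_1,z_2)=\Bigl(\Phi(z_1)+\Phi(z_2),\ (1-t)\Phi(z_1)+t\bigl(N(z_2)-N(z_1)\bigr)\Bigr).
\]
The map $\Theta_0$ is $\Phi\times\Phi$ followed by a linear map of determinant one, so its degree is $1$. In $\Theta_1$, first shrink the term $\Phi(z_2)$ to zero, and then shrink the term $N(z_1)$ to zero. No zero occurs on the sphere, because $N$ is injective and $\Phi$ vanishes only at the origin. Thus $\deg\Theta_1=\deg\Phi\cdot\deg N=-1$.

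It follows that $\Theta_t(z_1,z_2)=0$ for some $0<t<1$ and some $z_j=(x_j,y_j)$. Put
\[
 U=\tfrac12\bigl(G(x_1,0)-G(x_2,0)\bigr),\quad
 W=\tfrac12\bigl(G(0,y_1)-G(0,y_2)\bigr),\quad u=HU,\quad v=QW.
\]
With $\mu=(1+t)/(1-t)>1$, the equation $\Theta_t=0$ gives
\[
 \Phi(x_1,y_1)=-\Phi(x_2,y_2)=U-W=(\mu-1)(v,-u).
\]
Hence $U=(\mu v,u)$ and $W=(v,\mu u)$, and so
\[
 \Phi(x_1,y_2)=-\Phi(x_2,y_1)=U+W=(\mu+1)(v,u).
\]
Put $\omega=\|(u,v)\|$. Sum the squared lower bounds for $\Phi$ over the first pair of arguments, and the squared upper bounds over the second pair. This gives
\begin{equation}\label{sides}
 m\le\sqrt2\,(\mu-1)\omega,\qquad\sqrt2\,(\mu+1)\omega\le M.
\end{equation}
Put $\zeta=\|z_1-z_2\|/2$, which is positive because $\omega>0$. The lower distance bounds for $g,h$ and the upper bound for $G$ give
\begin{equation}\label{diagonals}
 c\zeta\le\omega,\qquad(1+\mu^2)\omega^2=\|U\|^2+\|W\|^2\le M^2\zeta^2.
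\end{equation}
By \eqref{sides}, $\mu\ge(M+m)/(M-m)$. Then \eqref{diagonals} yields
\[
 c\le\frac M{\sqrt{1+\mu^2}}\le\frac{M-m}2\sqrt{\frac{2M^2}{M^2+m^2}}.
\]

The last square root is less than $\sqrt2$, so the second bound on $\kappa$ needs proof only for small $\eps$. Apply \eqref{relation} to $G/M$ at the points $(x_j,0)$, $(0,y_j)$, $(x_1+x_2,-y_1-y_2)$, and $0$. It gives
\[
 G(x_1+x_2,-y_1-y_2)=\Phi(z_1)+\Phi(z_2)+O(M\eps)=O(M\eps).
\]
Thus $\|z_1+z_2\|=O(\eps)$ and $4\zeta^2=2-\|z_1+z_2\|^2=2-O(\eps^2)$. Subtracting the inequalities in \eqref{sides} gives $\omega\le(M-m)/\sqrt8$. Therefore $c\le\omega/\zeta\le(1+O(\eps^2))(M-m)/2$.
\end{proof}

For odd $d\ge3$, the linear maps of \cite{ml} show that $\kappa$ cannot be replaced by a number below one when $\delta_0>0$. The least Lipschitz constant of $f-\id$ over all of $\mathcal B$ thus lies between $\delta_0-CM^2\eps^3$ and $\delta_0$. We do not know whether it equals $\delta_0$. Taking $\delta=0$ gives a statement about values alone: if $\kappa M(M-m)<2$, and in particular if $M(M-m)\le\sqrt2$, then $\|f(x)-x\|$ is unbounded for every $G\in\mathcal B$.

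\end{document}
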